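# THE ADAPTIVE INVERSE SCALE SPACE METHOD HAS SUPERPOLYNOMIAL SMOOTHED COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive inverse scale space method solves $\ell^1$-minimization problems exactly by finitely many sign-constrained least-squares problems. It was expected to need few of them in any reasonable compressed sensing setup. We construct $s\times s$ matrices arbitrarily close to the identity, together with data, for which the method needs $s^{\Omega(\log s/\log\log s)}$ iterations in exact arithmetic. This remains true after every perturbation of size at most $s^{-C}$ of the whole matrix and the data, where $C$ depends only on the distance to the identity. Hence its smoothed complexity is not polynomial, unlike that of the homotopy method.

The same bound holds with high probability for a fixed $s$-sparse signal in $\mathbb R^n$ and at least $s^{C}\log n$ independent Gaussian measurements, whose covariance is specially chosen but arbitrarily close to the identity. In our instances the flow measures the perturbation and cancels it.

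*Key words and phrases.* Compressed sensing, inverse scale space, smoothed analysis, active set methods.

## 1. INTRODUCTION

The basic computational task of compressed sensing is to recover a sparse vector from measurements $f=Au$, $A\in\mathbb R^{m\times n}$, by solving

$$\|u\|_1\to\min_u\quad\text{subject to } Au=f. \tag{1.1}$$

The *adaptive inverse scale space method* (aISS) of Burger, Möller, Benning and Osher [3] does this by integrating the flow

$$\partial_tp=A^T(f-Au),\qquad p\in\partial\|u\|_1,\qquad p(0)=0 \tag{1.2}$$

of [2] without discretization. The solution $u$ is piecewise constant. Each jump costs one small least-squares problem, much as in orthogonal matching pursuit (OMP). The scheme has been extended and rederived in [14, 18, 10]. It also describes gradient flow in diagonal linear networks with vanishing initialization, where the iterates are the saddle points visited [15].

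The efficiency of aISS depends on the number of jumps. Termination is proved in [3] by counting sign patterns, which gives an exponential bound. The authors expect few iterations "in a reasonable setup" and confirm this for one nonzero entry, and for two under the exact recovery condition. For $s$ nonzero entries, $s$ iterations suffice under the restricted isometry property if the magnitudes are well separated [15].

A worst-case example alone would say little about this expectation. The Lasso homotopy path can have exponentially many pieces [13], but a small Gaussian perturbation of the matrix leaves only polynomially many, at least for $m\ge n$ [12]. The shadow vertex simplex method behaves in the same way [16, 1]. In the terminology of Spielman and Teng, these methods have polynomial *smoothed complexity*. The perturbation-resistant lower bounds of [9] for shadows are accordingly polynomial in the inverse noise level. Those of [5] for policy iteration are superpolynomial, but require that zero parameters remain zero.

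We show that aISS does not have polynomial smoothed complexity. Let

$$K(s)=\exp\Big(\frac{(\log s)^2}{5\log\log s}\Big). \tag{1.3}$$

For every $\delta\in(0,\frac14]$ there is a constant $C$ such that, for large $s$, aISS in exact arithmetic needs at least $K(s)$ iterations in both of the following situations.

- The pair $(A,f)$ is arbitrary within distance $s^{-C}$ of a certain pair $(\bar A,\bar f)$, where $\bar A\in\mathbb R^{s\times s}$, $\|\bar A-\mathrm{Id}\|\le\delta$ and $\|\bar f\|=1$.
- The matrix $A$ has $m\ge s^C\log n$ independent rows with law $\mathcal N(0,\Sigma/m)$, and $f=A\hat u$. Here $\Sigma$ is a certain fixed covariance with $\|\Sigma-\mathrm{Id}\|\le\delta$, and $\hat u$ is a certain fixed $s$-sparse vector. The bound holds with probability at least $1-1/n$.

In the second situation the restricted isometry property and the exact recovery condition both hold, and OMP finishes in $s$ iterations.

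There is an obstacle to any such result. Consecutive iterates $u,u^+$ satisfy $\|Au^+-Au\|^2\le\|Au-f\|^2-\|Au^+-f\|^2$, because $Au^+$ is the projection of $f$ onto a convex cone containing $Au$. Among superpolynomially many steps, almost all must therefore be far smaller than the perturbation. We overcome this by using the memory of the dual variable, which [3] identifies as the main difference from OMP. In our instances $p$ integrates the error in the correlations. The flow extracts the binary digits of this error and activates columns that subtract it. It then runs a smaller instance of the same kind many times, at a finer scale.

Several ingredients have precedents. Computations were embedded in the runs of optimization algorithms in [6, 4]. Our digit extraction uses the familiar folding of tent maps (cf. [17]). Digitizing an error and subtracting it is the principle of self-calibrating circuits [11]. The difficulty here is that the correcting mechanism is itself perturbed in every entry, and that it must work through an unbounded number of scales.

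Section 2 collects basic facts about the flow. Section 3 gives the construction and Section 4 its analysis. Section 5 derives the results for compressed sensing and compares aISS with related methods.

## 2. INVERSE SCALE SPACE METHODS

We write $\|\cdot\|$ for the Euclidean and spectral norms. The symbol $\|\cdot\|_\infty$ denotes the maximum norm of a vector and the largest absolute row sum of a matrix, and $\mathbf 1$ is the vector of ones. Derivatives are right derivatives, and piecewise constant functions are right-continuous.

**2.1. The aISS method.** We count the passes through the following loop, which is [3, Algorithm 2] run to completion.

> **Algorithm 1.** Start with $p=0$ and $u=0$. While $A^T(f-Au)\neq0$:
>
> 1. Move $p$ with velocity $A^T(f-Au)$ until a component arrives at $\pm1$.
> 2. Replace $u$ by a minimizer of $\|Au-f\|$ subject to $p\in\partial\|u\|_1$.

The number of iterations does not change if $A$ or $f$ is multiplied by a positive number.

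**2.2. The flow in an orthant.** Put $x=\mathbf 1-p$, $G=A^TA$ and $c=A^Tf$. As long as no component of $p$ equals $-1$, the flow (1.2) reads

$$\partial_tx=Gu-c,\qquad x\ge0,\quad u\ge0,\quad x_iu_i=0. \tag{2.1}$$

For symmetric positive definite $G$ and any nonnegative initial value, (2.1) has a unique solution with piecewise constant $u$. For existence, let $u(t)$ minimize $\frac12u\cdot Gu-c\cdot u$ over all $u\ge0$ supported where $x(t)$ vanishes. Whenever a component of $x$ arrives at zero, the old minimizer is feasible but no longer optimal. This can happen only finitely often. Uniqueness follows from

$$\partial_t\tfrac12(x-\tilde x)\cdot G^{-1}(x-\tilde x)=(x-\tilde x)\cdot(u-\tilde u)\le0 .$$

We shall use the following *rescaling*. If $x$ is divided by $\gamma>0$, $u$ and $c$ by $\gamma'>0$, and time by $\gamma/\gamma'$, then (2.1) is preserved.

Any block $J$ of coordinates satisfies $\partial_tx_J=G_{JJ}u_J+w$, where the *drift* $w$ collects all other terms. The first lemma concerns such systems. Part (c) is the contraction argument of Harrison and Reiman [8].

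**Lemma 1.** *Let $\|G-\mathrm{Id}\|_\infty\le\frac14$. Let $x,u\ge0$ with $x_iu_i=0$ satisfy $\partial_tx=Gu+w$ on $[t_1,t_2]$, with $u$ and $w$ piecewise constant.*

*(a) We have $\|u\|_\infty\le\frac43\max_i(-w_i)_+$.*

*(b) If $a\geq 0$ and $\|w+a\mathbf 1\|_\infty\le b$, then $\partial_tx_i\le-\frac23a+\frac43b$ whenever $x_i>0$.*

*(c) Write $x=Y+GU$ with $U(t)=\int_{t_1}^tu$. Let $\tilde x=\tilde Y+G\tilde U$ be a second such solution, with $\|Y-\tilde Y\|_\infty\le\Delta$ on $[t_1,t_2]$. Then $\|U-\tilde U\|_\infty\le2\Delta$ and $\|x-\tilde x\|_\infty\le3\Delta$ there.*

*Proof.* If $u_i=\|u\|_\infty>0$, then $0=\partial_tx_i\ge\frac34u_i+w_i$. This is (a). If $x_i>0$, then $u_i=0$, so $\partial_tx_i\le\frac14\cdot\frac43(a+b)-a+b$. This is (b). Finally, $U_i$ grows only where $x_i=0$, so Skorokhod's formula gives

$$U_i(t)=\max_{[t_1,t]}\big(-Y_i-((G-\mathrm{Id})U)_i\big)_+ .$$

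Thus $\sup\|U-\tilde U\|_\infty\le\Delta+\frac14\sup\|U-\tilde U\|_\infty$, and (c) follows. □

Coordinates that rest at zero can be eliminated exactly.

**Lemma 2.** *Let $(x,u)$ solve (2.1), and let $S,J$ be disjoint. Suppose that on some interval $x_S=0$ and $u$ vanishes outside $S\cup J$. Then $(x_J,u_J)$ solves (2.1) on this interval with the data*

$$\hat G=G_{JJ}-G_{JS}G_{SS}^{-1}G_{SJ},\qquad\hat c=c_J-G_{JS}G_{SS}^{-1}c_S .$$

*Proof.* From $\partial_tx_S=0$ we get $u_S=G_{SS}^{-1}(c_S-G_{SJ}u_J)$. Insert this into the rows $J$. □

## 3. A SELF-CORRECTING INSTANCE

**3.1. Parameters and admissible solutions.** Fix $\kappa\in(0,\frac1{20}]$. Let $N$ be a power of two, large in terms of $\kappa$, and set

$$\rho=N^{-4},\quad 2^{-r}=\frac\rho2,\quad\omega=\kappa^rN^{-C_0},\quad\eta=\omega^{10},\quad h=\omega^7,\quad D=\Big\lfloor\frac{\log N}{\log(2r^2)}\Big\rfloor .$$

Asymptotic notation is meant entrywise, for $N\to\infty$. The symbol $O(\cdot)$ hides an absolute constant, and $O^*(\cdot)$ also hides an absolute power of $N$. Only finitely many such powers occur, and they do not depend on $C_0$. We fix $C_0$ to exceed all of them by $30$, so that every term $O^*(\omega)$ is at most $\kappa^rN^{-29}$ in modulus. Since $r=1+4\log_2N$, we have $\omega\ge N^{-C(\kappa)}$.

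For $k=0,\dots,D$ we construct a symmetric matrix $G^k$ on a set $V_k$ of $n_k\le N$ coordinates. Some coordinates $q\in V_k$ are called the *ticks* of level $k$, and each carries a time $\tau_q\in[2,5)$. We set $c^k_q=1$ and $x^k_q=\tau_q$ on these ticks, and $c^k=x^k=0$ elsewhere. Thus an undisturbed tick arrives at zero, or *fires*, at time $\tau_q$.

A solution of (2.1) on $[t_0,5]$, with $t_0\in[0,1]$ and symmetric $G$, is *admissible of level $k$* if for all $i,j\in V_k$:

- **(A1)** $|G_{ij}-G^k_{ij}|\le2^{-k}\omega^{11}$.
- **(A2)** $c_i=c^k_i+\eta\xi_i$, where $\xi_i\in[0,1]$ and $\operatorname{dist}(2^r\xi_i,\mathbb Z)\ge\frac1{4N}$.
- **(A3)** $|x_i(t_0)-x^k_i+t_0c^k_i|\le N\eta$.

Level $0$ is a single tick with time $2$ and $G^0=1$. We now construct level $k$ from level $k-1$.

**3.2. The coordinates other than ticks.** Abbreviate

$$W=V_{k-1},\quad\bar c=c^{k-1},\quad\bar x=x^{k-1},\quad R=2n_{k-1},\quad H=G^{k-1}+\rho^2\bar c\,\bar c^T .$$

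No element of $W$ is a tick of level $k$. The set $P$ of non-ticks consists of $W$ and the following new coordinates:

- *registers* $(j,i,l,\chi)$, with $j\in W$, $1\le i\le r$, *layer* $0\le l\le i$ and sign $\chi=\pm1$;
- *correctors* $(j,i,i+1,+1)$, with $j\in W$ and $1\le i\le r$;
- two *relays* $Z$ and $L$.

The registers $(j,i,\cdot,\cdot)$ will compute the $i$th binary digit of $\xi_j$, and the associated corrector will subtract it. The relay $Z$ will reset $x_W$ to zero, and $L$ will load a new initial value.

We put $G^k_{WW}=H$, and all new diagonal entries equal one. Up to symmetry, the other nonzero entries of $G^k_{PP}$ are as follows.

| Row | Column | Entry |
|---|---|---|
| $(j,i,0,\chi)$ | $j'\in W$ | $-\chi\rho^2H_{jj'}$ |
| $(j,i,l,\chi)$, $1\le l\le i+1$ | $(j,i,l-1,\pm1)$ | $\chi\kappa$ |
| $(j,i,i+1,+1)$ | $j$ | $2^{-i}\omega^6$ |
| $Z$ | $j\in W$ | $-N^{-3/2}$ |
| $L$ | $j\in W$ | $2N^{-2}\bar x_j$ |

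With $\lambda_l=\eta\rho^2\kappa^l$, registers and correctors are assigned the *thresholds*

$$\theta_{(j,i,0,\chi)}=\chi\lambda_0(2+2^{-i-1}),\qquad\theta_{(j,i,l,\chi)}=-\chi\lambda_l2^{-l}\quad(l\ge1).$$

**3.3. The ticks.** The ticks generate a continuous piecewise affine input $y:[0,5]\to\mathbb R^P$. It vanishes for $t\le2$ and then passes through four phases.

*Measurement.* On $[2,4]$ the slope of $y$ is $-N^2\eta$ on registers and correctors, and $N^2\eta$ on the relays. On $W$ it is $-N^2\eta$ until time $3$, and $2\eta$ from $3$ to $4$.

*Conversion.* The interval from $4$ to $t'=4+(2r+5)\omega^2$ is divided into slots of length $\omega^2$. In each slot the following components of $y(t)-y(4)$ move affinely, while all others rest.

- Slot 1: each register goes from $0$ to $\eta$, and each corrector from $0$ to $\eta$ plus its threshold.
- Slot 2: $W$ goes from $0$ to $-4\eta$.
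- Slot 3: $W$ goes from $-4\eta$ to $-3\eta$.
- Slot $2l+4$, for $0\le l\le r$: the registers of layer $l$ go from $\eta$ to their thresholds.
- Slot $2l+5$: they return to $\eta$.

*Correction.* At $t'$ the slope becomes $-\omega^4$ on the correctors and zero elsewhere. So on the correctors $y(t)-y(4)$ passes the thresholds at $t^*=t'+\omega^6$. At $t^*+h$ the slope is set to $-\rho\bar c$ on $W$ and to $\rho$ on the registers.

*Repetition.* Let $T(\mu)=t^*+(2+\mu)h$. For $\nu=0,\dots,R$ the slope of $Z$ is set to $N^{-2}$ at $T(30\nu)$ and to $-N^{-2}$ at $T(30\nu+14)$. The slope of $L$ is set to the same values at $T(30\nu+1)$ and $T(30\nu+15)$. In addition, at $T(30\nu)$ with $\nu\ge1$, every slope on $W$ is lowered by the *offset* $\rho\eta2^{-r}/R$.

For each time $\tau_q$ at which the slope changes we introduce a tick $q$. Let $g_q$ be the jump of the slope, so that

$$y(t)=\sum_q(t-\tau_q)_+\,g_q .$$

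We set $G^k_{Pq}=g_q$, and the block of $G^k$ on the ticks is the identity. This completes the construction.

A tick is *early* if $\tau_q\le t'$, and *late* otherwise. The late tick $d$ with $\tau_d=t^*+h$ is the *driver*. Counting gives $n_k=(r^2+4r+9)n_{k-1}+2r+15$, hence

$$r^{2k}\le n_k\le(2r^2)^k\le N,\qquad R\le N. \tag{3.1}$$

By inspection,

$$g_q=O(\omega^4),\ \ (g_q)_W=O(\omega^8)\ \ \text{for early }q,\qquad\|g_q\|_1=O(N^{-2})\ \ \text{for late }q. \tag{3.2}$$

The new rows of $G^k-\mathrm{Id}$ have absolute sums at most $4\kappa+O(N^{-1/2})$. The sums of the old rows grow by $O(N^{-3/2})$ per level. Consequently $G^k$, and every matrix satisfying (A1), obeys

$$\|G-\mathrm{Id}\|_\infty\le5\kappa\le\tfrac14 . \tag{3.3}$$

## 4. ANALYSIS OF THE FLOW

Fix an admissible solution of level $k\ge1$. By (3.3), Lemma 1 applies to every block of coordinates. In particular $\|u\|_\infty\le2$, so

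$$\partial_tx=G^ku-c^k-\eta\xi+O^*(\omega^{11}). \tag{4.1}$$

We follow the phases in order, after checking that the ticks keep time.

**Lemma 3.** *Each tick fires once and stays at zero afterwards. An early tick fires at $\tau_q+O^*(\eta)$ and then has $u_q=1+O^*(\omega^4)$. A late tick fires at $\tau_q+o(h)$ and then has $u_q=1+O(N^{-3})$. Moreover $u_P=O(N^{-1})$ at all times, and $x_P=O^*(\eta)$ until the driver fires.*

*Proof.* By (3.2) we have $\sum_q\|g_q\|_\infty=O(N^{-1})$. So the drift on $P$ is $O(N^{-1})$, and so is $u_P$. The row of a tick in (4.1) is

$$\partial_tx_q=u_q-1+g_q\cdot u_P+O(\eta).$$

Here $g_q\cdot u_P$ is $O^*(\omega^4)$ for early and $O(N^{-3})$ for late ticks. Hence $x_q$ decreases whenever it is positive, and the values of $u_q$ follow.

Let $U(t)=\int_{t_0}^tu$. Integration and (A3) give

$$x_q-U_q=\tau_q-t+g_q\cdot U_P+O(N\eta). \tag{4.2}$$

Since $x_qU_q=0$, the function $U_q$ is the negative part of the right-hand side. Let $\Delta$ be the maximum of $|U_q(t)-(t-\tau_q)_+|$ over all ticks and all $t\le t^*+h$. Then $\Delta\le\|U_P(t^*+h)\|_\infty+O(N\eta)$.

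On the same time interval $y=O^*(\eta)$. Therefore $x_P=Y+G^k_{PP}U_P$ with $Y=O(\Delta/N)+O^*(\eta)$. Comparing with the zero solution in Lemma 1(c), we obtain the same bound for $U_P$ and $x_P$. Thus $\Delta$, $U_P$ and $x_P$ are $O^*(\eta)$ up to $t^*+h$, and (4.2) gives the early firing times.

From $t^*+h$ to $T(30R+16)$ a time $O(Nh)$ elapses, so $U_P$ grows by $O(h)$. For late ticks this gives $g_q\cdot U_P=o(h)$ and hence their firing times. Finally, all velocities on $P$ are $O^*(\omega^4)$ before the driver fires, so the bound on $x_P$ persists until then. □

In particular, the ticks fire in the prescribed order. The sum of the $g_q$ over the fired ticks is the corresponding slope of $y$. The first phase stores the unknown error in the dual variable.

**Lemma 4.** *At time $4$, registers and correctors have $x=O^*(\omega^{12})$, the relays have $x\ge N^2\eta$, and*

$$x_j=\eta(2-\xi_j'),\qquad|\xi_j'-\xi_j|\le\frac{2^{-r}}{8N}\qquad(j\in W).$$

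*Proof.* Before the first tick all velocities on $P$ are $O(\eta)$, so $x_P=O(N\eta)$. Between the first and the third tick, the drift on $P$ is the slope of $y$ up to $O(\eta)$, and $u_P=O(N^2\eta)$. Each relay is coupled to the rest of $P$ with total weight $O(N^{-1/2})$. So it has $u=0$ and rises with velocity $(1+o(1))N^2\eta$.

By Lemma 1(b), all other coordinates of $P$ reach zero within time $O(N^{-1})$ after the first tick. They remain there until the second tick. Between the second and the third tick the drift of $j\in W$ is

$$\eta(2-\xi_j)+O(r\rho^2N^2\eta)+O^*(\omega^{11}).$$

This is positive, so $u_W=0$ and $x_j$ rises with this velocity for a time $1+O^*(\eta)$. Note that $r\rho^2N^2=o(2^{-r}/N)$. Registers and correctors stay at zero by Lemma 1(b).

If the third tick fires before time $4$, it acts for a time $O^*(\eta)$ with velocities $O^*(\omega^4)$. This is within the stated errors. □

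Let $\beta_{j1},\dots,\beta_{jr}$ be the first binary digits of $\xi_j$. By (A2), the number $\xi'_j\in(0,1)$ has the same digits, and its distance from $2^{-r}\mathbb Z$ is at least $2^{-r}/(8N)$. Call the corrector $(j,i,i+1,+1)$ *selected* if $\beta_{ji}=1$. Put

$$\zeta=\frac{\lambda_{r+1}2^{-r}}{8N},$$

and observe that $O^*(\omega^{11})=o(\zeta)$.

**Lemma 5.** *At time $t^*$, selected correctors have $x=O^*(\omega^{12})$, the other correctors have $x\ge\zeta/2$, and the registers have $x\ge\eta/2$.*

*Proof.* For given $j$ and $i$ define

$$z_0=\xi_j'-2^{-i-1},\qquad z_l=2^{-l}-|z_{l-1}|.$$

We have $|z_0|=\operatorname{dist}(z_0,2\mathbb Z)$, and in general $\operatorname{dist}(z,a\mathbb Z)=\frac a2-|\operatorname{dist}(z,2a\mathbb Z)-\frac a2|$. Induction gives $z_l=\operatorname{dist}(z_0,2^{2-l}\mathbb Z)-2^{-l}$ for $l\ge2$. In particular,

$$z_{i+1}=(2\beta_{ji}-1)\operatorname{dist}(\xi_j',2^{-i}\mathbb Z). \tag{4.3}$$

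On $[4,t^*]$ we compare $x_P$ with the ideal solution

$$\tilde x(t)=\tilde x(4)+y(t)-y(4)+G^k_{PP}\tilde U(t).$$

Here $\tilde x(4)$ is $x_P(4)$ with registers and correctors set to zero. The two inputs differ by the change of initial value, by timing errors $O^*(\omega^4\eta)$ of the early ticks, and by the integral $O(\eta(t^*-4))$ of the errors in (4.1). All three are $O^*(\omega^{12})$. Lemma 1(c) gives $x_P=\tilde x+O^*(\omega^{12})$.

The ideal solution is explicit. In the odd slots $\tilde u=0$. In slot 2, $\tilde u$ is supported in $W$. By Lemma 1(b), all of $W$ is at zero at the end of this slot, so

$$H\tilde U_W=\eta(2\cdot\mathbf 1+\xi').$$

Slot 3 lifts $W$ to $\eta$.

In slot $2l+4$, $\tilde u$ is supported on the registers of layer $l$. These are not coupled to each other. Without its own multiplier, the register $(j,i,l,\chi)$ would end this slot at $-\chi\lambda_lz_l$. It therefore acquires $\tilde U=\lambda_l(\chi z_l)_+$. Indeed, for $l=0$ the value in question is

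$$\theta_{(j,i,0,\chi)}-\chi\rho^2\eta(2+\xi_j')=-\chi\lambda_0z_0,$$

and for $l\ge1$ it is, inductively,

$$\theta_{(j,i,l,\chi)}+\chi\kappa\lambda_{l-1}\big((z_{l-1})_++(-z_{l-1})_+\big)=-\chi\lambda_lz_l .$$

On $[t',t^*]$, $\tilde u$ is supported on the correctors. The same computation shows that they end at $(-\lambda_{i+1}z_{i+1})_++O(\omega^6\eta)$, where the error comes from $\tilde U_W$.

It remains to see that the coordinates assumed to be passive stay positive. The multipliers above move the relays by $O(\eta)$, and these start above $N^2\eta$. They move the other passive coordinates by $O(r\rho^2\eta)$, and these have been lifted to $(1+o(1))\eta$. So we have found the ideal solution. The assertions follow from (4.3), since $\lambda_{i+1}|z_{i+1}|\ge\zeta$. □

The selected correctors now reduce the error on $W$ from $\eta$ to $O(\rho\eta)$.

**Lemma 6.** *From the firing of the driver to that of the last tick, the selected correctors are at zero, while the other correctors and all registers are positive. During this period*

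$$\partial_tx_W=Hu_W-\rho u_d\bar c-N^{-3/2}u_Z\mathbf 1+2N^{-2}u_L\bar x+O(\rho\eta). \tag{4.4}$$

*Proof.* From $t^*$ on, and as long as the registers are positive, each corrector obeys

$$\partial_tx=u-\omega^4+O^*(\omega^6).$$

A selected corrector therefore reaches zero within time $O^*(\omega^8)=o(h)$, before the driver fires. It stays there with $u=\omega^4+O^*(\omega^6)$. The other correctors lose only $O(Nh\omega^4)=o(\zeta)$ until the last tick.

The registers do remain positive. Between $t^*$ and the firing of the driver they lose $O^*(\omega^4h)=o(\eta)$. Afterwards their velocity is at least $(1-o(1))\rho-O(\rho^2)-O^*(\omega^4)>0$.

In row $j\in W$ of (4.1), the error $-\eta\xi_j$ and the correctors together contribute $-\eta\xi_j^\circ+O^*(\omega^{12})$, where

$$\xi_j^\circ=\xi_j-\sum_{i=1}^r\beta_{ji}2^{-i}\in[0,\rho/2].$$

The vectors $(g_q)_W$ of the early ticks sum to zero. By (3.2) and Lemma 3 these ticks contribute $O^*(\omega^{12})$. The offsets contribute $O(\rho^2\eta)$. This proves (4.4). □

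For $\nu=1,\dots,R$, let the $\nu$th *run* be the interval between the firings of the ticks with times $T(30\nu+1)$ and $T(30\nu+14)$. It has length $(13+o(1))h$, and no tick fires in its interior.

**Lemma 7.** *During each run $u_Z=u_L=0$. At its beginning*

$$x_W=\gamma\big(\bar x-\bar t\,\bar c+O(\eta)\big),\qquad\gamma=(2+o(1))\rho h,\qquad\bar t=\tfrac12+o(1).$$

*Proof.* By (4.4) and $u_P=O(N^{-1})$ we have $u_W=O(N^{-5/2})$. After the driver has fired, each relay thus obeys $\partial_tx=u+y'+O(N^{-3})$, where $y'\in\{0,\pm N^{-2}\}$ is its current slope.

At the tick $T(0)$ we have $x_Z=o(N^{-2}h)$. Then $x_Z$ rises for a time $(14+o(1))h$ and falls at the same speed, up to a factor $1+o(1)$. It returns to zero at $T(28)+o(h)$ and rests there, with $u_Z=(1+o(1))N^{-2}$, until the tick $T(30)$. This repeats in every period. The relay $L$ does the same with a delay of $(1+o(1))h$. The first assertion follows.

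Apply Lemma 1(b) to (4.4) with $a=N^{-3/2}u_Z$ and $b=O(\rho)$. A positive component of $x_W$ never rises faster than $O(\rho)$. While $Z$ rests at zero at the end of a period, it falls with speed at least $\frac12\sqrt N\rho$. Initially $x_W=O^*(\eta)=o(\rho h)$. By induction over the periods, $x_W=O(\rho h)$ throughout, and $x_W=0$ at each tick $T(30\nu)$ with $\nu\ge1$.

From this tick to the next we have $u_Z=0$ and $u_L=(1+o(1))N^{-2}$. Up to $O(\rho\eta)$, the drift in (4.4) is $2N^{-2}u_L\bar x-\rho u_d\bar c$. This is nonnegative because $\bar x\ge2\bar c$. Without the error term the multipliers would therefore vanish. Lemma 1(c) gives the claim, with $\gamma=2N^{-2}\int u_L$ and $\gamma\bar t=\rho\int u_d$. □

Estimate (4.1) is too coarse to follow the finer levels inside a run. There we use Lemma 2, which is exact. It turns the influence of level $k$ into a constant change of the data.

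**Proposition 1.** *In at least $n_{k-1}$ of the runs, $(x_W,u_W)$ contains a rescaled admissible solution of level $k-1$.*

*Proof.* In the $\nu$th run let $S$ consist of the fired ticks and the selected correctors. By Lemmas 3, 6 and 7, Lemma 2 applies with $J=W$. We verify the three conditions in turn.

*First part: the matrix.* Let $\varepsilon=2^{-k}\omega^{11}$, so that $\varepsilon\ge\omega^{11}/N$. With the unit vector $e_d$, write $G_{WS}=-\rho\bar c\,e_d^T+E$. Then $E=O(\omega^6)$ and $Ee_d=O(\varepsilon)$.

In $G^k$ the driver is not coupled to any other element of $S$. Since $\|G_{SS}^{-1}\|_\infty\le\frac43$, we get $G_{SS}^{-1}e_d=e_d+O(\varepsilon)$. Hence

$$G_{WS}G_{SS}^{-1}G_{SW}=\rho^2\bar c\,\bar c^T+O(\rho\varepsilon)+O^*(\omega^{12}).$$

By the definition of $H$, the entries of $\hat G-G^{k-1}$ are at most $\varepsilon+o(\varepsilon)\le2\varepsilon$ in modulus. This is (A1).

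*Second part: the right-hand side.* Let $v^0$ equal $1$ on the ticks and $\omega^4$ on the correctors in $S$. The current slope on the correctors is $-\omega^4$, so (3.2) gives $G_{SS}v^0=c_S+O^*(\omega^8)$. Thus $v=G_{SS}^{-1}c_S$ equals $v^0+O^*(\omega^8)$. Summing the contributions as in Lemma 6, we find

$$\hat c=\rho v_d\,\bar c+\eta\xi^\circ+\frac{\nu\rho\eta2^{-r}}R\,\mathbf 1+O^*(\omega^{11}).$$

We rescale with $\gamma$ from Lemma 7 and $\gamma'=\rho v_d$. The right-hand side becomes $\bar c+\eta\hat\xi$, where

$$\hat\xi_j=\frac{\xi_j^\circ}\rho+\frac{\nu2^{-r}}R+O^*(\omega)\in[0,1].$$

The number $\xi_j^\circ$ does not depend on $\nu$. So for each $j\in W$, at most one $\nu\in\{1,\dots,R\}$ satisfies

$$\operatorname{dist}\Big(\frac{2^r\xi_j^\circ}\rho+\frac\nu R,\ \mathbb Z\Big)<\frac1{2R}.$$

At least $R-|W|=n_{k-1}$ values of $\nu$ remain. For these (A2) holds, because $R\le N$.

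*Third part: initial value and duration.* Lemma 7 gives (A3) with starting time $\bar t$. Five units of rescaled time correspond to $5\gamma/\gamma'=(10+o(1))h$, which is less than the length of the run. □

**Theorem 1.** *In every admissible solution of level $D$, the number of jumps of $u$ is at least*

$$r^{D(D-1)}=\exp\Big(\big(\tfrac14-o(1)\big)\frac{(\log N)^2}{\log\log N}\Big).$$

*Proof.* At level $0$ there is one jump. The runs are disjoint, so Proposition 1 yields at least $n_0n_1\cdots n_{D-1}$ jumps at level $D$. Now use (3.1) and $\log r\sim\log\log N$. □

## 5. COMPLEXITY IN THE COMPRESSED SENSING SETUP

The flow (1.2) starts at $x=\mathbf 1$. We add coordinates that bring it from there to an admissible state. The result depends on $A$ and $f$ only through inner products.

**Theorem 2.** *For every $\delta\in(0,\frac14]$ there is a constant $C_1$ such that the following holds for all large $s$. There are a symmetric $\Gamma\in\mathbb R^{s\times s}$ with $\|\Gamma-\mathrm{Id}\|\le\delta$ and a vector $b\in[\frac18,1]^s$, extended by $\Gamma_{ij}=b_i=0$ for $i>s$, with this property. If $A\in\mathbb R^{m\times n}$, $n\ge s$, and $f\in\mathbb R^m$ satisfy*

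$$|(A^TA)_{ij}-\Gamma_{ij}|\le s^{-C_1},\qquad|(A^Tf)_i-b_i|\le s^{-C_1}\qquad(i\le n,\ j\le s), \tag{5.1}$$

*then Algorithm 1 performs at least $K(s)$ iterations before $\|Au-f\|$ drops below $(1-\delta)\|f\|$.*

*Proof.* Let $\kappa=\delta/20$ and $M=\lceil64/\delta^2\rceil$. Let $N$ be the largest power of two below $s/\log s$, and choose $C_1\ge1$ so that $s^{-C_1}\le\omega^{12}$. On $V=V_D$ put

$$x^\circ=\tfrac1{30}(x^D+\eta\mathbf 1),\qquad c^\circ=\tfrac1{30}(c^D+2^{-r-1}\eta\mathbf 1),\qquad\mu_j=\frac{1-x_j^\circ-c_j^\circ}M .$$

Give each $j\in V$ its own $M$ new coordinates, called *brakes*. Add *idle* coordinates until there are $s$ in total.

Set $\Gamma_{VV}=G^D+\operatorname{diag}(M\mu_j^2)$, and let $\mu_j$ be the entry between $j$ and each of its brakes. All remaining entries are those of the identity. Then $\|\Gamma-\mathrm{Id}\|\le5\kappa+M^{-1}+M^{-1/2}\le\delta$. Let $b=\mathbf 1-x^\circ$ on $V$, $b=1$ on the brakes, and $b=\frac18$ on the idle coordinates.

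Let $S$ be the set of brakes. Consider (2.1) on $V\cup S$, with the data $A^TA$ and $A^Tf$ restricted to this set and with $x(0)=\mathbf 1$. As long as $x_V>0$, each brake obeys $\partial_tx=u-1+O^*(\omega^{12})$. So the brakes reach zero at times $1+O^*(\omega^{12})$ and stay there. Up to the last of these times, $t_1$, we have $x_V=\mathbf 1-tb_V+O^*(\omega^{12})$. This is indeed positive, and $x_V(t_1)=x^\circ+O^*(\omega^{12})$.

From $t_1$ on, let $(x_V,u_V)$ solve the reduced problem of Lemma 2. Its data are

$$\hat G=G^D+O^*(\omega^{12}),\qquad\hat c=c^\circ+O^*(\omega^{12}).$$

Lemma 1(a) gives $\|u_V\|_\infty\le\frac1{15}$, so $u_S=G_{SS}^{-1}(c_S-G_{SV}u_V)$ is positive. Together with $x_S=0$ we have therefore found the solution on $V\cup S$. After a shift of time, $(30x_V,30u_V)$ is admissible of level $D$. By Theorem 1, $u$ jumps at least $K(s)$ times before $t_1+5$.

The velocities on $V$ after $t_1$ are at most $\frac4{30}$, so $x\le1$ until $t_1+5$. Thus $p=\mathbf 1-x$ stays in $[0,1]$ on $V\cup S$. Extend $u$ by zero. Every other coordinate has $\partial_tp_i=b_i+O^*(\omega^{12})$, hence $|p_i|<1$ up to time $t_1+5<7$. We have obtained a solution of (1.2). The columns in $V\cup S$ are linearly independent, so each least-squares problem along this solution has a unique minimizer. Algorithm 1 therefore follows it.

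Finally, these iterates satisfy $\|Au\|^2\le2\|u\|^2\le8(M+1)N=o(s)$. On the other hand, (5.1) and $b_i\ge\frac18$ for $i\le s$ imply $\|f\|^2\ge s/200$. This gives the bound on the residual. □

**5.1. Perturbed matrices.** Theorem 2 covers small arbitrary perturbations. For tall matrices it also covers Gaussian noise as large as the data.

**Corollary 1.** *For every $\delta\in(0,\frac14]$ there is a constant $C$ such that the following holds for large $s$.*

*(a) There are $\bar A\in\mathbb R^{s\times s}$ with $\|\bar A-\mathrm{Id}\|\le\delta$ and a unit vector $\bar f$ such that aISS needs at least $K(s)$ iterations whenever $\|A-\bar A\|\le s^{-C}$ and $\|f-\bar f\|\le s^{-C}$.*

*(b) Let $\sigma,\sigma'\in[0,1]$ and $m\ge s^C$. There are $\bar A\in\mathbb R^{m\times s}$ with $\|\bar A\|\le1$ and a unit vector $\bar f$ with the following property. Add independent centered Gaussians of variance $\sigma^2/m$ to all entries of $\bar A$, and of variance $\sigma'^2/m$ to all entries of $\bar f$. Then aISS needs at least $K(s)$ iterations with probability at least $1-e^{-s}$.*

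*Proof.* For (a), take $\bar A=\Gamma^{1/2}$ and $\bar f=\Gamma^{-1/2}b/\ell$, where $\ell=\|\Gamma^{-1/2}b\|\le2\sqrt s$. If $C\ge C_1+1$, then $(A,\ell f)$ satisfies (5.1).

For (b), let $\vartheta=\sigma^2+\frac12$. The matrix $B=\vartheta\Gamma-\sigma^2\mathrm{Id}$ has spectrum in $[\frac18,\frac78]$. Take $\bar A=B^{1/2}$ and $\bar f=B^{-1/2}b/\ell$, both padded with zero rows, where $\ell=\|B^{-1/2}b\|\le3\sqrt s$. Then $\mathbb E A^TA=\vartheta\Gamma$ and $\mathbb E A^Tf=b/\ell$.

By Gaussian tail bounds and Bernstein's inequality [20, Section 2.8], an entry of $A^TA$ or $A^Tf$ deviates from its mean by more than $\epsilon\le1$ with probability $O(e^{-c_0m\epsilon^2})$, where $c_0>0$ is absolute. Take $\epsilon=s^{-C_1-2}$ and $C\ge2C_1+6$. A union bound shows that $(\vartheta^{-1/2}A,\vartheta^{1/2}\ell f)$ satisfies (5.1) with the stated probability. □

Part (b) with $m=\lceil s^C\rceil$ shows that the expected number of iterations is not bounded by any polynomial in $m$, $n$ and $1/\sigma$. For $\sigma>0$ and $\sigma'=0$ this is exactly the model of [12, Theorem 5]. In that model the Lasso path has $O(m^{1.1}(s/(\epsilon\sigma))^6)$ pieces with probability at least $1-\epsilon$.

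**5.2. Random matrices.** Next we consider independent Gaussian measurements of a signal that is fixed in advance. Let $A_I$ be the submatrix with columns in $I$. The exact recovery condition for $I$ is $\|A_I^\dagger Ae_j\|_1<1$ for all $j\notin I$.

**Corollary 2.** *For every $\delta\in(0,\frac14]$ there is a constant $C$ such that the following holds for large $s$ and all $n\ge s$. There are a covariance $\Sigma\in\mathbb R^{n\times n}$ with $\|\Sigma-\mathrm{Id}\|\le\delta$ and a vector $\hat u$ with support $I=\{1,\dots,s\}$ with this property. Let $A$ have $m\ge s^C\log n$ independent rows with law $\mathcal N(0,\Sigma/m)$, and let $f=A\hat u$. Then with probability at least $1-1/n$:*

- *$A$ has the restricted isometry property of order $2s$ with constant $2\delta$;*
- *the exact recovery condition holds for $I$;*
- *aISS needs at least $K(s)$ iterations.*

*Proof.* Take $\Sigma=\operatorname{diag}(\Gamma,\mathrm{Id})$. Choose $\hat u_I$ without zero entries and so close to $\Gamma^{-1}b$ that $\|\Gamma\hat u_I-b\|_\infty\le\frac12s^{-C_1}$ and $\|\hat u\|_1\le2s$.

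By the tail bound above, all entries of $A^TA-\Sigma$ are at most $\epsilon=s^{-C_1-2}$ in modulus, with probability at least $1-1/n$. This implies (5.1). It also bounds the restricted isometry constant by $\delta+2s\epsilon$, and gives $\|A_I^\dagger Ae_j\|_1\le2s\epsilon$ for $j\notin I$. □

**5.3. Comparison with OMP and with isotropic matrices.** Under the exact recovery condition OMP recovers $\hat u$ in $s$ iterations [19]. So Corollary 2 complements the example of [3, Section 5.3.1], in which aISS is much faster than OMP.

The deviation of $\Sigma$ from the identity is essential. This follows from a version of [3, Propositions 3 and 5] for arbitrary sparsity, in the spirit of the $k$-step property of Donoho and Tsaig [7].

**Proposition 2.** *Let $f=A\hat u$, and let the exact recovery condition hold for the support $I$ of $\hat u$. If $G=A_I^TA_I$ satisfies $\|G-\mathrm{Id}\|_\infty\le\frac14$, then aISS stops after at most $|I|$ iterations.*

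*Proof.* As long as $u$ is supported in $I$, we have $p_j=(A_I^\dagger Ae_j)\cdot p_I$. So no index outside $I$ is ever used, as in [3, Proposition 4].

Let $z=t\hat u_I-\int_0^tu_I$. Then $Gz=p_I$, so $\|z\|_\infty\le\frac43$ and $\|z-p_I\|_\infty\le\frac13$. Suppose that, up to the jump time $t$, no index has left $S=\{i:|p_i|=1\}$. For $i\in I\setminus S$ we get $|\hat u_i|\le\frac4{3t}$. For $i\in S$, evaluating $z_i$ at the time of entry gives $p_i\hat u_i\ge\frac2{3t}$.

The unconstrained least-squares solution on $S$ differs from $\hat u_S$ by $G_{SS}^{-1}G_{S,I\setminus S}\hat u_{I\setminus S}$. Its entries are at most $\frac4{9t}$ in modulus. So this solution has the signs of $p_S$ and is the new iterate, and no index leaves $S$. Thus $S$ grows in every iteration. □

With $\Sigma=\mathrm{Id}$ and the same number of measurements as in Corollary 2, aISS therefore needs at most $s$ iterations for every $s$-sparse signal, with probability at least $1-1/n$.

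## 6. CONCLUSIONS & OUTLOOK

We have shown that the number of aISS iterations can be superpolynomial on whole balls of inverse polynomial radius, and with high probability for Gaussian measurements with a suitable nearly isotropic covariance. Good conditioning, the exact recovery condition and random perturbation of all entries do not guarantee a polynomial bound, even in combination. By Theorem 2, stopping at a small relative residual does not help either.

The result has three limitations. It concerns exact arithmetic, and an implementation that merges nearly simultaneous events may skip most of the steps. The exponent $C$ is large, so the instances are out of reach of experiments. We also prove no matching upper bound.

Two questions remain open. One is whether the smoothed complexity of aISS is at most quasi-polynomial. The other is whether a polynomial bound holds for a fixed signal and exactly isotropic Gaussian matrices with $m$ of order $s\log(n/s)$.

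## REFERENCES

1. E. Bach and S. Huiberts, *Optimal smoothed analysis of the simplex method*, arXiv:2504.04197.
2. M. Burger, G. Gilboa, S. Osher, and J. Xu, *Nonlinear inverse scale space methods*, Commun. Math. Sci. **4** (2006), 179–212.
3. M. Burger, M. Möller, M. Benning, and S. Osher, *An adaptive inverse scale space method for compressed sensing*, Math. Comp. **82** (2013), 269–299.
4. V. Chatziafratis, T. Roughgarden, and J. R. Wang, *On the computational power of online gradient descent*, arXiv:1807.01280.
5. M. Christ and M. Yannakakis, *The smoothed complexity of policy iteration for Markov decision processes*, arXiv:2212.00083.
6. Y. Disser and M. Skutella, *The simplex algorithm is NP-mighty*, Proc. ACM-SIAM Symposium on Discrete Algorithms, 2015.
7. D. L. Donoho and Y. Tsaig, *Fast solution of $\ell_1$-norm minimization problems when the solution may be sparse*, IEEE Trans. Inform. Theory **54** (2008), 4789–4812.
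8. J. M. Harrison and M. I. Reiman, *Reflected Brownian motion on an orthant*, Ann. Probab. **9** (1981), 302–308.
9. S. Huiberts, Y. T. Lee, and X. Zhang, *Upper and lower bounds on the smoothed complexity of the simplex method*, arXiv:2211.11860.
10. G. P. Langlois and J. Darbon, *A fast algorithm based on differential inclusions for solving the lasso problem exactly without homotopy*, arXiv:2507.05562.
11. H.-S. Lee, D. A. Hodges, and P. R. Gray, *A self-calibrating 15 bit CMOS A/D converter*, IEEE J. Solid-State Circuits **19** (1984), 813–819.
12. Y. Li and Y. Singer, *The well tempered Lasso*, arXiv:1806.03190.
13. J. Mairal and B. Yu, *Complexity analysis of the Lasso regularization path*, arXiv:1205.0079.
14. M. Möller and M. Burger, *Multiscale methods for polyhedral regularizations*, SIAM J. Optim. **23** (2013), 1424–1456.
15. S. Pesme and N. Flammarion, *Saddle-to-saddle dynamics in diagonal linear networks*, arXiv:2304.00488.
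16. D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM **51** (2004), 385–463.
17. M. Telgarsky, *Benefits of depth in neural networks*, Proc. Conference on Learning Theory, 2016.
18. Y. Tendero, I. Ciril, J. Darbon, and S. Serna, *An algorithm solving compressive sensing problem based on maximal monotone operators*, SIAM J. Sci. Comput. **43** (2021), A4067–A4094.
19. J. A. Tropp, *Greed is good: Algorithmic results for sparse approximation*, IEEE Trans. Inform. Theory **50** (2004), 2231–2242.
20. R. Vershynin, *High-dimensional probability*, Cambridge University Press, 2018.
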